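\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}

\title{Coalitions and Dynamics in Two-Sided Manipulation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the accomplice manipulation game, men permute the lists they submit to the Deferred Acceptance (DA) algorithm in order to help designated women. Hosseini, Lisowski, and Pathak showed that a pure Nash equilibrium (NE) of this game can be found in polynomial time. We strengthen their theorem in the same model of $n$ men and $n$ women with complete strict lists. We allow any set of women to misreport alongside the accomplices. For $k$ strategic agents, we compute in $O(k^2n^3)$ time an NE whose matching is stable and is Pareto optimal for the women among all stable NE outcomes. At this NE, no coalition of accomplices can help a woman without hurting one of its members or another woman. When the women are truthful, a strong NE can be found in $O(n^2)$ time if every man is an accomplice, but need not exist with two accomplices. We also settle, for truthful women, whether better responses can lead to an NE from every starting profile. They can, in $O(k^2n)$ steps, if each accomplice may help every woman. In general they cannot, even with three accomplices.
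\end{abstract}

\section{Introduction}

School districts and residency programs assign places by collecting rankings from two groups of participants, traditionally called men and women. They aim for a \emph{stable} matching, which no man and woman would both like to abandon for each other. The standard tool is the Deferred Acceptance (DA) algorithm \citep{GS62}. A man cannot improve his own match under DA by lying \citep{DF81,Roth82}, whereas a woman sometimes can.

A man's lie can nevertheless be useful to someone else. In an \emph{accomplice manipulation}, he improves the match of a woman at no cost to himself \citep{BH19,HUV21}. \citet{HLP25} turned this behavior into a game played by an arbitrary set of man--woman pairs. Their main theorem states that a pure Nash equilibrium (NE) always exists and is computable in polynomial time. It is reached from the truthful profile by \emph{push-up dynamics}, in which accomplices repeatedly promote women above their current partners.

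That theorem leaves three issues open. First, its equilibrium guards against one accomplice at a time, and it can be poor for the intended beneficiaries: it may give every woman her last choice although another stable equilibrium gives every woman her first (Example~\ref{ex:gap}). Second, only one side of the market misreports. Third, the dynamics must begin with truthful reports. \citet{HLP25} list both the combination of accomplice and self-manipulation and the study of other starting profiles as future work.

\paragraph{Our Results and Techniques.}
We work with a \emph{hybrid} game, which adds an arbitrary set of self-manipulating women to the accomplice game. Our main result (Theorem~\ref{thm:main}) computes an NE of this game with a stable outcome that no other stable NE outcome Pareto dominates for the women. No coalition of accomplices, of any size, can move from it to a Pareto improvement for the women without hurting a member. The same holds for coalitions that include women, provided that no woman ends up rejecting a man she truly prefers to her partner. With $k$ strategic agents, the running time is $O(k^2n^3)$. For comparison, the analysis of \citet{HLP25} gives $O(kn^5)$ for an ordinary NE of the accomplice game, since it allows $n^2$ steps of $O(kn)$ runs of DA each.

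Instead of simulating dynamics, we choose the outcome first. A reachability condition in a directed graph describes which stable matchings the strategic agents can induce while every woman keeps her best proposer. We climb to a maximal such matching and design the reports so that a profitable deviation would reveal a higher one.

Section~\ref{sec:properties} examines how far the guarantee against coalitions extends. If the women are truthful and all men are strategic, we obtain a strong NE in $O(n^2)$ time (Theorem~\ref{thm:strong}). In general, neither restriction on coalitions above can be dropped (Proposition~\ref{prop:limits}).

Section~\ref{sec:dynamics} treats arbitrary starting profiles in the accomplice game. If each accomplice is paired with every woman, then $O(k^2n)$ suitably chosen better responses lead to a stable NE (Theorem~\ref{thm:paths}). For general pairs, we exhibit a profile from which \emph{no} sequence of better responses reaches an NE (Theorem~\ref{thm:trap}). Previously it was known only that some sequences cycle \citep[Example~1]{HLP25}.

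\paragraph{Related Literature.}
Optimal misreports of a single accomplice were determined by \citet{HUV21} for one beneficiary and by \citet{HUV22} for all women at once. The latter paper also treats a man and a woman who misreport together, and asks about larger mixed coalitions. \citet{Huang06} studies coalitions of men acting for the benefit of men. \citet{Bailey26} considers a different game, in which agents lower their own positions in the lists of the other side.

When only women misreport, equilibria have been studied since \citet{Roth84}; see \citet{GIM15} for computation. The closest work to ours in technique is that of \citet{SDT21}. For a set of strategic women and truthful men, they compute an NE that is Pareto optimal for these women among the stable matchings they can induce. They also show that it resists group deviations with stable outcomes. Thus, when there are no accomplices, the existence claims of Theorem~\ref{thm:main} are essentially theirs. Their algorithm uses the \emph{suitor graph} of \citet{KM10}; a related rooted-tree criterion appears in \citet{SY11}. Our graph extends the suitor graph, and our climbing step adapts the one of \citet{SDT21}. The additional difficulty is that strategic men choose where they propose and may gain by undoing their own lies. Finally, Theorem~\ref{thm:paths} is in the spirit of the paths to stability of \citet{RV90}, although its steps change reports rather than matchings.

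\section{Preliminaries}

\paragraph{Stable Matching.}
There are $n$ men $M$ and $n$ women $W$. Each agent $i$ has a true strict ranking $\succ_i$ of the whole other side. All matchings are perfect, and $\mu(i)$ is the partner of $i$ in $\mu$. A pair $(m,w)$ \emph{blocks} $\mu$ if $w\succ_m\mu(m)$ and $m\succ_w\mu(w)$, and $\mu$ is \emph{stable} if no pair blocks it. For a set $C$ of agents, $\nu\succeq_C\mu$ means that $\nu(i)\succeq_i\mu(i)$ for all $i\in C$. We write $\nu\succ_W\mu$ if $\nu\succeq_W\mu$ and $\nu\ne\mu$.

The stable matchings form a lattice under $\succeq_W$ \citep{GI89}. The join $\mu\vee\nu$ gives every woman the better of her two partners and every man the worse of his, and the meet does the opposite. In particular, for stable matchings, $\nu\succeq_W\mu$ is equivalent to $\mu\succeq_M\nu$. The words \emph{least} and \emph{maximal} refer to $\succeq_W$.

\paragraph{The Deferred Acceptance Algorithm.}
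A \emph{profile} $\p$ contains a reported ranking of the other side for every agent. In DA, an unmatched man proposes to the next woman on his reported list, and she keeps the highest of her proposers on hers. This is repeated, one proposal at a time, until everyone is matched. The outcome $\mu_\p$ does not depend on the order of proposals. It is \emph{$\p$-stable}, meaning stable for the reported lists. According to those lists, it is the best $\p$-stable matching for every man and the worst for every woman \citep{GS62,MW71}. Unless a profile is named, ``prefers'', ``blocks'' and ``stable'' refer to the true preferences, while ``lists'' refers to reports.

\paragraph{Menus.}
Fix all reports except that of a man $m$. His \emph{menu} is the set of women he obtains under some report. DA is strategyproof for men \citep{DF81,Roth82}, so under every report he obtains the first woman on that report who belongs to his menu. In particular, the women who reject him are outside his menu.

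\section{Two-Sided Manipulation Games}

\paragraph{Accomplice and Hybrid Games.}
A \emph{hybrid game} is given by strategic pairs $P\subseteq M\times W$ and self-manipulating women $B\subseteq W$. Let $A$ be the set of men who occur in $P$. The \emph{strategic agents} are $A\cup B$, and we put $k=|A|+|B|\ge1$. All other agents report truthfully in every profile.

A \emph{no-regret deviation} of a coalition $C\subseteq A\cup B$ from $\p$ is a profile $\p'$ that differs from $\p$ only on $C$ and satisfies $\mu_{\p'}\succeq_C\mu_\p$. An \emph{accomplice manipulation} by $(m,w)$ is a no-regret deviation of $\{m\}$ that strictly improves $w$'s partner. A \emph{self-manipulation} by $w$ is a change of her own list that strictly improves her partner. A profile is an \emph{NE} if no pair in $P$ has an accomplice manipulation and no woman in $B$ has a self-manipulation.

The case $B=\emptyset$ is the \emph{accomplice game} of \citet{HLP25}. As in their model, a man's deviation counts only when it helps a woman. An accomplice manipulation by a pair in $P$ is also called a \emph{better response}.

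\paragraph{Coalitions.}
A no-regret deviation $\p'$ from $\p$ is a \emph{Pareto deviation} if $\mu_{\p'}\succ_W\mu_\p$. For a single man, this is the one-for-all manipulation of \citet{HUV22}. A profile of an accomplice game is a \emph{strong NE} if there is no nonempty set $Q\subseteq P$ whose men have a no-regret deviation that strictly improves the partner of every woman in $Q$.

\paragraph{Credible Profiles and Faithful Lists.}
A profile is \emph{credible} if every woman is matched to her true favorite among her proposers. Suppose that a woman moves one of her proposers to the top of her list. The run is unchanged until he proposes to her, and she then keeps him. Since truthful women keep their favorite proposers, it follows that \emph{every NE is credible}.

A woman's list is \emph{faithful at $\mu$} if it coincides with her true list from the top down to $\mu(w)$. Any comparison involving a man in this initial segment is the same in the reported and the true list. In particular, if she is matched within this segment, then she has her true favorite among her proposers.

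\paragraph{Push-up Operation.}
A man $m$ \emph{pushes up} a set $X$ of women by moving them to arbitrary positions above his current partner, leaving the others in order. The next lemma says that one push-up dominates all his no-regret deviations. At the truthful profile, this is essentially Theorem~2 of \citet{HUV22}. We need it at profiles where $m$ is already lying and might strictly gain by deviating.

\begin{lemma}[Full push-up]\label{lem:push}
Suppose that $\mu=\mu_\p$ is stable and that all women's lists in $\p$ are faithful at $\mu$. For $m\in A$, let
\[
X=\{x\in W : x \text{ is outside $m$'s menu and } m\succ_x\mu(x)\},
\]
and let $\nu$ be the outcome after $m$ pushes up $X$. Then $\nu(m)=\mu(m)$ and $\nu\succeq_W\mu$. Moreover, $\nu\succeq_W\mu_{\p'}$ for every no-regret deviation $\p'$ of $\{m\}$ from $\p$.
\end{lemma}

\begin{proof}
Every woman above $\mu(m)$ in the new list is outside $m$'s menu, so $\nu(m)=\mu(m)$. The push-up only enlarges the set of women above this partner, so $\nu$ is $\p$-stable. As $\mu$ is the worst $\p$-stable matching for the women, faithfulness gives $\nu\succeq_W\mu$. Hence, for each woman $v$, comparisons with $\nu(v)$ agree in her true and reported lists.

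We show by induction along the run on $\p'$ that $\nu(v)\succeq_v m'$ whenever a man $m'$ proposes to a woman $v$. Taking $m'=\mu_{\p'}(v)$ then proves the lemma. In each case it suffices to show that $m'$ also proposes to $v$ in the run that produces $\nu$.

Let $m'=m$. If $\mu(v)\succeq_v m$, the claim is immediate. Otherwise, no regret and stability give $\mu_{\p'}(m)\succeq_m\mu(m)\succ_m v$. So $v$ eventually rejects $m$ under $\p'$ and lies outside his menu. Thus $v\in X$, and $m$ proposes to her in the run for $\nu$.

Let $m'\ne m$. Each woman $u$ whom he lists before $v$ has already rejected him in favor of another proposer. By induction, $u$ lists $\nu(u)$ at least as high as that proposer, so $\nu(u)\ne m'$. The list of $m'$ is the same in both runs, and hence he reaches $v$ in the run for $\nu$.
\end{proof}

\section{Hybrid Manipulation Games}

We begin with an example of how much the choice of equilibrium can matter, even when the women are truthful.

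\begin{example}[Push-up dynamics may stop at the worst matching]\label{ex:gap}
Let $n\ge2$, $P=M\times W$ and $B=\emptyset$. With indices modulo $n$, the true lists are
\[
m_i:\ w_i,w_{i+1},\dots,w_{i-1},\qquad\qquad w_i:\ m_{i+1},m_{i+2},\dots,m_i .
\]
Truthful reporting gives each woman her last choice. If $m_i$ lists $w_j\neq w_i$ first, he displaces $m_j$. A chain of displacements follows until $m_{i-1}$ reaches $w_i$, so $m_i$ stays with $w_j$ and is worse off. If he lists $w_i$ first, nothing changes. The truthful profile is therefore an NE, and push-up dynamics never leave it.

The matching that gives each woman her first choice is also stable. It is an NE outcome by Theorem~\ref{thm:strong}, and is therefore the outcome selected by Theorem~\ref{thm:main}.
\end{example}

\subsection{Existence and Computation of an NE}

\begin{theorem}[Main theorem]\label{thm:main}
For every hybrid game with $k$ strategic agents, a profile $\q$ with the following properties can be computed in $O(k^2n^3)$ time.
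\begin{enumerate}[(i)]
\item The profile $\q$ is an NE, and $\mu_\q$ is stable.
\item No NE has a stable outcome $\nu$ with $\nu\succ_W\mu_\q$.
\item No coalition $C\subseteq A$ has a Pareto deviation from $\q$. No coalition $C\subseteq A\cup B$ has a Pareto deviation from $\q$ to a credible profile.
\end{enumerate}
\end{theorem}

The proof has three parts. We characterize the stable outcomes of credible profiles (Lemma~\ref{lem:char}), compute a maximal one (Lemmas~\ref{lem:climb} and~\ref{lem:time}), and use maximality to exclude deviations.

For a stable matching $\mu$, let
\[
F_\mu(w)=\{m\in M\setminus A : w\succ_m\mu(m)\}.
\]
These men are forced to propose to $w$ in any run that ends in $\mu$. The following definition describes who can be the highest man that $w$ rejects.

\begin{definition}[Support graph]
A man $m$ \emph{supports} $w$ in a stable matching $\mu$ if both of the following hold:
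\begin{enumerate}[(a)]
\item either $m\in F_\mu(w)$, or $m\in A$ and $\mu(w)\succ_w m$;
\item either $w\in B$, or $m\succeq_w f$ for every $f\in F_\mu(w)$.
\end{enumerate}
The graph $G_\mu$ has vertex set $W\cup\{\bot\}$. It has an arc $\mu(m)\to w$ whenever $m$ supports $w$, and an arc $\bot\to w$ whenever $F_\mu(w)=\emptyset$. A matching is \emph{rooted} if it is stable and every woman is reachable from $\bot$ in its graph.
\end{definition}

By (a) and stability, every woman prefers her partner to each of her supporters.

Given a rooted $\mu$, fix a spanning tree of $G_\mu$ directed away from $\bot$. If the parent of $w$ is a woman, let $s(w)$ be that woman's partner in $\mu$; otherwise leave $s(w)$ undefined. The associated \emph{canonical profile} is as follows.
\begin{itemize}
\item Each $m\in A$ lists the women $w$ with $s(w)=m$, then $\mu(m)$, and then the remaining women in his true order.
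\item Each $w\in B$ for whom $s(w)$ is defined reports her true list with $s(w)$ moved directly below $\mu(w)$.
\item Everyone else is truthful.
\end{itemize}
This profile can be built in $O(n^2)$ time. All women's lists in it are faithful at $\mu$, and every man's list is in true order below his partner in $\mu$.

\begin{lemma}\label{lem:char}
A stable matching $\mu$ is the outcome of a credible profile if and only if it is rooted. In that case, every canonical profile for $\mu$ is credible and has outcome $\mu$.
\end{lemma}

\begin{proof}
Suppose that $\mu$ is the outcome of a credible profile, and let $\tau(w)$ be the time at which $\mu(w)$ proposes to $w$. If $w$ rejects nobody, then $F_\mu(w)=\emptyset$ and $\bot\to w$ is an arc.

Otherwise, let $m$ be the rejected proposer whom she lists highest. If $m\notin A$, then $m\in F_\mu(w)$. If $m\in A$, credibility gives $\mu(w)\succ_w m$. So (a) holds. Condition (b) holds because $w$ rejects all of $F_\mu(w)$ and is truthful unless $w\in B$. Thus $\mu(m)\to w$ is an arc. The only proposer whom $w$ lists above $m$ is $\mu(w)$, so she does not reject $m$ before time $\tau(w)$. Hence $\tau(\mu(m))>\tau(w)$. By downward induction on $\tau$, every woman is reachable from $\bot$.

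Conversely, let $\q$ be canonical for a rooted $\mu$. The men who list $w$ above their partners in $\mu$ form the set $F_\mu(w)\cup\{s(w)\}$ if $s(w)$ is defined, and there are none otherwise. The woman $w$ lists all of them below $\mu(w)$, with $s(w)$ highest. In particular, $\mu$ is $\q$-stable.

Let $D=\{w:\mu_\q(w)\ne\mu(w)\}$ and take $w\in D$. Since $\mu_\q$ is the best $\q$-stable matching for the men, the man $\mu_\q(w)$ lists $w$ above his partner in $\mu$. So $s(w)$ is defined, and $w$ lists him at least as high as $\mu_\q(w)$. If $s(w)$ had the same partner in both matchings, then $(s(w),w)$ would block $\mu_\q$ under $\q$. Therefore the parent $\mu(s(w))$ of $w$ also lies in $D$. Following parents eventually leads to $\bot$, so $D$ must be empty. Thus $\mu_\q=\mu$, and faithfulness gives credibility.
\end{proof}

We next show how to move up from a rooted matching $\mu$. Let $x$ be a woman, and let $h\succ_x\mu(x)$ be her partner in some stable matching. Write $\mu[x,h]$ for the least stable matching $\lambda$ with $\lambda\succeq_W\mu$ and $\lambda(x)=h$, which exists by the lattice property. Call $(x,h)$ \emph{admissible} if $G_\lambda$ has a path from $\bot$ to $x$ whose interior vertices have the same partners in $\mu$ and $\lambda$. These pairs play the role of the rotation sets eliminated by \citet{SDT21}.

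If $\nu\succeq_W\lambda$ are stable, then $F_\lambda(w)\subseteq F_\nu(w)$ for every $w$. Conditions (a) and (b) therefore give the following \emph{persistence property}: an arc of $G_\nu$ is also an arc of $G_\lambda$ whenever each woman incident to it has the same partner in both matchings.

\begin{lemma}\label{lem:climb}
Let $\mu$ be rooted.
\begin{enumerate}[(i)]
\item If $(x,h)$ is admissible, then $\mu[x,h]$ is rooted.
\item If there is a rooted $\nu\succ_W\mu$, then there is an admissible pair.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\lambda=\mu[x,h]$ and $D=\{w:\lambda(w)\ne\mu(w)\}$. For $w\in D$, let $e(w)$ be her favorite among all men who prefer her to their partners in $\lambda$. One such man is $\mu(w)$, so $e(w)\succeq_w\mu(w)$. The man $e(w)$ has different partners in $\mu$ and $\lambda$, as otherwise $(e(w),w)$ would block $\mu$. He also supports $w$ in $\lambda$. Thus $\pi(w)=\lambda(e(w))$ defines a map $\pi:D\to D$, and $\pi(w)\to w$ is an arc of $G_\lambda$.

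We claim that every cycle of $\pi$ contains $x$. Suppose that a cycle $Z$ does not. Obtain a matching $\lambda'$ from $\lambda$ by assigning $e(w)$ to each $w\in Z$. No man becomes worse off, so $w\succ_m\lambda'(m)$ implies $w\succ_m\lambda(m)$. In that case $w$ prefers $\lambda'(w)$ to $m$, by stability of $\lambda$ if $w\notin Z$ and by the choice of $e(w)$ if $w\in Z$. Hence $\lambda'$ is stable. But $\lambda\succ_W\lambda'\succeq_W\mu$ and $\lambda'(x)=h$, contradicting the definition of $\lambda$.

It follows that all of $D$ is reachable in $G_\lambda$ from $x$, and hence from $\bot$. For $w\notin D$, we use induction on her distance from $\bot$ in $G_\mu$. Suppose first that $F_\lambda(w)$ is nonempty and her favorite $f$ in it is not in $F_\mu(w)$. Then $f$ has changed partner, so $\lambda(f)\to w$ is an arc of $G_\lambda$ leaving $D$.

Otherwise, $F_\mu(w)$ and $F_\lambda(w)$ are both empty or have the same favorite. Consider the last arc of a shortest path to $w$ in $G_\mu$. If it leaves $\bot$, it belongs to $G_\lambda$ as well. If it is $\mu(m)\to w$, then $m$ still supports $w$ in $\lambda$. His partner $\lambda(m)$ either lies in $D$, or equals $\mu(m)$ and is reachable by induction. In every case $w$ is reachable.

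(ii) Take a path in $G_\nu$ from $\bot$ to a woman whose partners in $\mu$ and $\nu$ differ, and stop it at the first such woman $x$. For $\lambda=\mu[x,\nu(x)]$, we have $\nu\succeq_W\lambda\succeq_W\mu$. Every woman on the path, including $x$, thus has the same partner in $\lambda$ and $\nu$. By persistence the path lies in $G_\lambda$, so $(x,\nu(x))$ is admissible.
\end{proof}

\begin{lemma}\label{lem:time}
A maximal rooted matching can be computed in $O(k^2n^3)$ time.
\end{lemma}

\begin{proof}
Start with the truthful outcome, which is rooted by Lemma~\ref{lem:char}. While an admissible pair $(x,h)$ exists, replace $\mu$ by $\lambda=\mu[x,h]$. By Lemma~\ref{lem:climb}, the final matching is a maximal rooted matching.

\emph{Number of steps.} Define
\begin{equation}\label{eq:potential}
\Phi(\mu)=\bigl|\{(m,w)\in(A\times W)\cup(M\times B):\mu(w)\succ_w m\}\bigr|\le kn .
\end{equation}
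A step never removes a pair from this set. If $x\in B$ or $\mu(x)\in A$, it adds $(\mu(x),x)$. Otherwise $\mu(x)\in F_\lambda(x)$, so the path witnessing admissibility ends with an arc given by a supporter $m\succeq_x\mu(x)$. This man keeps his partner, so $m\ne\mu(x)$. If $m\notin A$, then (a) shows that $(m,x)$ blocks $\mu$. Hence $m\in A$ and $\lambda(x)\succ_x m\succ_x\mu(x)$, and the step adds $(m,x)$. There are therefore at most $kn$ steps.

\emph{Preprocessing.} Fix a woman $x$ with stable partners $h_1\prec_x\dots\prec_x h_\ell$. Let $\kappa_j$ be the least stable matching that assigns $h_j$ to $x$. The matching $\kappa_1$ is the truthful outcome. We obtain $\kappa_{j+1}$ by continuing the same run after $x$ declares $h_j$ and all worse men unacceptable; the run fails to match everyone exactly when $j=\ell$. This standard procedure finds the whole increasing chain in $O(n^2)$ time \citep{MW71,KMP90}.

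During the run, record each woman's favorite $f_j(w)$ in $F_{\kappa_j}(w)$. If the set is empty, use a symbol $*$ ranked below all men. Both $\kappa_j(w)$ and $f_j(w)$ weakly improve with $j$. So in $O(n^2)$ further time we can tabulate, for all $w\in W$ and $m\in M\cup\{*\}$,
\[
\alpha_x(w,m)=|\{j:m\succeq_w\kappa_j(w)\}|,\qquad
\beta_x(w,m)=|\{j:m\succeq_w f_j(w)\}| .
\]
Doing this for all $x$ takes $O(n^3)$ time.

\emph{Finding an admissible pair.} Build $G_\mu$ in $O(n^2)$ time. It has $O(kn)$ arcs, because a woman outside $B$ has at most $|A|+1$ incoming arcs. Fix $x$ and let $\lambda_j=\mu\vee\kappa_j$. Then $F_{\lambda_j}(w)=F_\mu(w)\cup F_{\kappa_j}(w)$, and $\lambda_j=\mu[x,h_j]$ whenever $h_j\succ_x\mu(x)$.

Let $H_j$ be the subgraph of $G_{\lambda_j}$ induced by $\bot$ and the women who have the same partners in $\mu$ and $\lambda_j$. By persistence, $H_j$ is a subgraph of $G_\mu$. A woman $w$ belongs to $H_j$ exactly when $j\le\alpha_x(w,\mu(w))$. An arc of $G_\mu$ with both ends in $H_j$ belongs to $H_j$ exactly under the following condition:
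\begin{itemize}
\item for an arc $\bot\to w$, that $j\le\beta_x(w,*)$;
\item for an arc $\mu(m)\to w$, that $w\in B$ or $j\le\beta_x(w,m)$.
\end{itemize}
Each arc is thus present for all $j$ up to a threshold that can be read off in constant time. Bucket the arcs by threshold, let $j$ decrease, and extend a single graph search from $\bot$ as arcs appear. This maintains the reachable set of $H_j$ in $O(kn)$ total time.

A pair $(x,h_j)$ with $h_j\succ_x\mu(x)$ is admissible exactly when $G_{\lambda_j}$ has an arc from this reachable set to $x$. If $x\notin B$, the test takes $O(k)$ time, since only $\bot$, her favorite in $F_{\lambda_j}(x)$, and the men in $A$ matter. If $x\in B$, it takes $O(n)$ time. Summing over $j$ and $x$ gives $O(kn^2)$ time per step, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute a maximal rooted matching $\mu$ and a canonical profile $\q$ for it. By Lemmas~\ref{lem:char} and~\ref{lem:time}, this takes $O(k^2n^3)$ time, and $\mu_\q=\mu$ is stable. Every NE is credible, so every stable NE outcome is rooted. This proves (ii).

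For (iii), suppose that a coalition $C$ has a Pareto deviation to a credible profile with outcome $\nu$. We show that $\nu$ is stable. Let $w\succ_m\nu(m)$. If $\nu(m)=\mu(m)$, then $\nu(w)\succeq_w\mu(w)\succ_w m$.

Otherwise, put $u=\nu(m)$. Then $u$ ranks $m$ above $\mu(u)$, both truly and in $\q$. Stability of $\mu$ gives $\mu(m)\succ_m u$, so $m\notin C$ and he still reports $\q_m$. Since $\mu$ is $\q$-stable, $u$ comes after $\mu(m)$ in that list. This part of the list is in true order and $w\succ_m u$, so $w$ comes before $u$. Thus $m$ proposes to $w$, and credibility gives $\nu(w)\succ_w m$.

Hence $\nu$ is stable, and it is rooted by Lemma~\ref{lem:char}. This contradicts the maximality of $\mu$. If $C\subseteq A$, the women's lists remain faithful at $\mu$, so every Pareto deviation of $C$ is credible. This completes (iii).

It remains to show that $\q$ is an NE. If some pair $(m,w)\in A\times W$ had an accomplice manipulation, the full push-up of Lemma~\ref{lem:push} would be a Pareto deviation of $\{m\}$, contrary to (iii).

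Suppose that $w\in B$ has a self-manipulation. Choose one that gives her the best possible partner, and let $\nu$ be its outcome. Then $\nu(w)$ is her true favorite among her proposers, since she could obtain any proposer by moving him to the top. As $\q_w$ is faithful at $\mu$ and $\nu(w)\succ_w\mu(w)$, the list $\q_w$ also ranks $\nu(w)$ above her other proposers. No other list has changed, so $\nu$ is $\q$-stable. The matching $\mu$ is the worst $\q$-stable matching for the women, and faithfulness gives $\nu\succ_W\mu$. It also shows that every other woman has her favorite proposer. We have found a Pareto deviation of $\{w\}$ to a credible profile, again contrary to (iii).
\end{proof}

\subsection{Properties of NE under Larger Deviations}\label{sec:properties}

\paragraph{Strong Equilibria.}
Theorem~\ref{thm:main}(iii) concerns deviations that hurt no woman. If the top of the lattice is rooted, we can exclude the other deviations of accomplices as well.

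\begin{theorem}[Strong NE]\label{thm:strong}
Consider an accomplice game in which the women-optimal stable matching $\mu$ is rooted. This holds in particular if $A=M$. Then a strong NE with outcome $\mu$ can be computed in $O(n^2)$ time. In fact, no no-regret deviation from it helps any woman.
\end{theorem}

\begin{proof}
If $A=M$, every $F_\mu(w)$ is empty, so $\mu$ is rooted. Compute $\mu$ by women-proposing DA and take a canonical profile $\q$. Suppose that a no-regret deviation of $C\subseteq A$ has outcome $\mu'$, and that $D=\{w:\mu'(w)\succ_w\mu(w)\}$ is nonempty.

Let $w\in D$ and $m=\mu'(w)$. Stability gives $\mu(m)\succ_m w$, so $m\notin C$. By $\q$-stability, he lists $\mu(m)$ before $w$. Thus $\mu(m)$ rejects him in the new run, and $\mu(m)\in D$. We conclude that $\mu'(D)\subseteq\mu(D)$, and the two sets are equal because they have the same size.

Let $\nu$ agree with $\mu'$ on $D$ and with $\mu$ on the other women. It is a matching that gives every woman the better of her two partners. A man outside $\mu'(D)$ cannot block $\nu$, because he does not block $\mu$. A man in $\mu'(D)$ is matched in the part of his list that is in true order. Every woman he prefers to his partner therefore rejects him in the run for $\mu'$, so he cannot block $\nu$ either. Thus $\nu\succ_W\mu$ is stable, a contradiction.
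\end{proof}

\paragraph{Limits on Coalitions.}
For general games, both restrictions in Theorem~\ref{thm:main}(iii) are needed, already for coalitions of two agents. In the remaining examples, agents omitted from a list follow the displayed ones in any order.

\begin{proposition}\label{prop:limits}
\leavevmode
\begin{enumerate}[(i)]
\item There is an accomplice game with $|A|=2$ that has no strong NE.
\item There is a hybrid game with $|A|=|B|=1$ in which $A\cup B$ has a Pareto deviation from every NE.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $P=\{a_1,a_2\}\times W$, with the following true lists for $i=1,2$:
\[
\begin{array}{ll@{\qquad\qquad}ll}
a_i:& t_i & t_i:& a_i,\ h_{3-i}\\
g_i:& y_i,\ z_i & y_i:& h_i,\ a_i,\ g_i\\
h_i:& z_i,\ t_{3-i},\ y_i & z_i:& g_i,\ h_i
\end{array}
\]
Every NE matches $a_i$ to $t_i$, since otherwise he helps both himself and $t_i$ by listing her first. If $h_i$ were matched to $y_i$ for both $i$, every woman would reject someone. This is impossible, because the recipient of the last proposal rejects nobody. So some $y_i$ is not matched to $h_i$.

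Now let $a_i$ begin his list with $y_i,t_i$, and let $a_{3-i}$ begin his with $t_{3-i}$. Then $a_i$ displaces $g_i$, who displaces $h_i$. After being rejected by $t_{3-i}$, the man $h_i$ displaces $a_i$, who goes to $t_i$. Both accomplices keep their partners and $y_i$ gains. The set $Q=\{(a_1,y_i),(a_2,y_i)\}$ shows that the NE is not strong.

(ii) Let $P=\{a\}\times W$ and $B=\{w\}$, with true lists
\[
\begin{array}{ll@{\qquad\qquad}ll}
a:& t,\ w,\ z & t:& a,\ g,\ h\\
g:& w,\ z,\ t & w:& a,\ h,\ g\\
h:& z,\ w,\ t & z:& g,\ h,\ a
\end{array}
\]
As before, every NE matches $a$ to $t$. By credibility, $a$ does not propose to $w$. Hence $g$ stays with $w$ and $h$ stays with $z$. If $a$ now reports $(w,t,z)$ and $w$ reports $(h,a,g)$, the outcome is $\{(a,t),(h,w),(g,z)\}$. This is a Pareto deviation of $\{a,w\}$.
\end{proof}

The deviation in (ii) has a stable outcome. So restricting coalitions to stable outcomes, as \citet{SDT21} do for women, cannot replace credibility when both sides misreport.

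\section{Beyond Truthful Starting Profiles}\label{sec:dynamics}

We now ask whether the agents can reach an NE by better responses from arbitrary initial reports. A game in which this is always possible is called \emph{weakly acyclic}. Throughout this section $B=\emptyset$, so the women are truthful and $k=|A|$.

\subsection{Short Paths to an NE}

\begin{theorem}[Convergence from any profile]\label{thm:paths}
In every accomplice game and from every profile, one can compute in polynomial time a sequence of at most $2k(k+1)n$ steps that ends at an NE with a stable outcome. Each step is an accomplice manipulation by a pair in $P$ or by a pair in $A\times W$ that blocks the current matching. In particular, the game is weakly acyclic if $P=A\times W$.
\end{theorem}

The difficulty is that resolving a blocking pair can undo earlier push-ups, while a push-up can create new blocking pairs. We control this interaction through the shape of the reports. Call a man's list \emph{unimodal} if his true preference rises along it up to his favorite woman and falls afterwards.

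\begin{proof}
At a profile with outcome $\mu$, apply the first of the following rules that is available.
\begin{description}
\item[Repair.] If $(m,w)$ blocks $\mu$, let $m$ list $w$ first and all other women in his true order.
\item[Push.] If some $(m,w)\in P$ has an accomplice manipulation, let $m$ push up the set $X$ of Lemma~\ref{lem:push}. If his list is unimodal, insert the women of $X$ in sorted position into the part before his favorite woman.
\end{description}
If neither rule applies, the profile is an NE with a stable outcome. A menu can be computed by $n$ runs of DA, so Lemma~\ref{lem:push} lets us test and apply both rules in polynomial time.

\emph{Repairs.} A truthful man blocks no outcome, so the man $m$ in a repair belongs to $A$. His new list is unimodal. He obtains either $w$ or the best woman in his menu, and is no worse off. The woman $w$ receives his proposal and strictly gains. A repair is therefore an accomplice manipulation by $(m,w)$.

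While $m$ keeps this list, he can block only when he is matched to $w$. Indeed, in any other case every woman he prefers to his partner has rejected him. Within a stretch of consecutive repairs, each further repair by $m$ thus puts a strictly better woman first. Such a stretch has at most $kn$ steps.

\emph{Pushes.} A push occurs only when $\mu$ is stable. So $m$ prefers $\mu(m)$ to every woman in $X$, and sorted insertion does place $X$ above $\mu(m)$. It also preserves unimodality. By Lemma~\ref{lem:push}, the push is an accomplice manipulation by $(m,w)$, and its outcome $\nu$ satisfies $\nu\succ_W\mu$ and $\nu(m)=\mu(m)$. The set $X$ is nonempty, and each $x\in X$ rejects $m$, so $\nu(x)\succ_x m\succ_x\mu(x)$. The potential~\eqref{eq:potential} strictly increases. A stretch of consecutive pushes therefore has at most $kn$ steps.

\emph{Alternations.} We claim that a man $m'$ with a unimodal list does not block the outcome $\nu$ of a push. If $\nu(m')=\mu(m')$, this follows from the stability of $\mu$ and $\nu\succeq_W\mu$. Otherwise $m'$ is not the man who pushed, and $u=\nu(m')$ prefers him to $\mu(u)$. The matching $\mu$ is stable for both the true and the old reported lists. Hence $m'$ truly prefers $\mu(m')$ to $u$ and also lists her before $u$. So $u$ lies in the falling part of his list. Every woman he prefers to $u$ is then listed before $u$ and has rejected him, which proves the claim.

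Consequently, a repair that directly follows a push is made by a man whose list is not unimodal. His list is unimodal from then on, so there are at most $k$ such repairs. There are thus at most $k+1$ stretches of each kind, giving at most $2k(k+1)n$ steps.
\end{proof}

\subsection{A Game That Is Not Weakly Acyclic}

The repairs in Theorem~\ref{thm:paths} may use pairs outside $P$. Without them, convergence can be impossible, however the better responses are chosen.

\begin{theorem}[No path to an NE]\label{thm:trap}
There is an accomplice game with $n=13$, $|A|=3$ and $|P|=6$, together with a profile from which no sequence of better responses reaches an NE.
\end{theorem}

\begin{proof}
Take indices $i$ modulo $3$. The true lists are
\[
\begin{array}{ll@{\qquad\qquad}ll}
a_i:& t_i,\ y_i & t_i:& a_i,\ b_i\\
b_i:& t_i,\ x_{i+1},\ x_{i+2} & x_i:& b_{i+1},\ h_i,\ b_{i+2},\ d\\
g_i:& y_i,\ z_i & y_i:& h_i,\ a_i,\ g_i\\
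h_i:& z_i,\ x_i,\ y_i & z_i:& g_i,\ h_i\\
d:& x_0,\ x_1,\ x_2,\ r & r:& a_0,\ a_1,\ a_2,\ d
\end{array}
\]
and $P=\{(a_i,z_i),(a_i,x_{i+2}):i=0,1,2\}$. Call a profile \emph{regular} if each $a_i$ lists $t_i$ before $r$. Its \emph{type} is the set $I$ of indices $i$ for which $a_i$ lists $y_i$ before $t_i$.

\emph{The type determines the outcome.} In a regular profile no $a_i$ proposes to $r$, because $t_i$ never rejects him. Each of $b_i,g_i,h_i$ is the first choice of the last woman displayed in his list, and never goes beyond her. Hence $r$ is matched to $d$. It follows that $t_j,x_j,y_j,z_j$ receive proposals from $b_j,d,g_j,h_j$, respectively.

Call a proposal by $a_i$ \emph{idle} if it goes to a woman other than $t_i$ and $y_i$. Its recipient does not display $a_i$ in her list, whereas every non-idle proposal comes from a displayed man. An idle proposal is therefore eventually rejected, and it can cause only the rejection of another idle proposal. Deleting the idle proposals leaves a valid run in which the list of $a_i$ begins with $y_i,t_i$ if $i\in I$, and with $t_i$ otherwise. So the outcome depends only on $I$.

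Running DA gives the following table. The remaining types are obtained by shifting indices.
\begin{center}
\begin{tabular}{lccc}
\toprule
$I$ & partners of $a_0,a_1,a_2$ & partners of $x_0,x_1,x_2$ & partners of $z_0,z_1,z_2$\\
\midrule
$\emptyset$ & $t_0,\ t_1,\ t_2$ & $b_2,\ b_0,\ b_1$ & $h_0,\ h_1,\ h_2$\\
$\{0\}$ & $y_0,\ t_1,\ t_2$ & $h_0,\ b_2,\ b_1$ & $g_0,\ h_1,\ h_2$\\
$\{0,1\}$ & $y_0,\ t_1,\ t_2$ & $h_0,\ b_2,\ b_1$ & $g_0,\ g_1,\ h_2$\\
$\{1\}$ & $t_0,\ y_1,\ t_2$ & $b_2,\ h_1,\ b_0$ & $h_0,\ g_1,\ h_2$\\
$\{0,1,2\}$ & $y_0,\ y_1,\ y_2$ & $h_0,\ h_1,\ h_2$ & $g_0,\ g_1,\ g_2$\\
\bottomrule
\end{tabular}
\end{center}
To check it, note that a proposal of $a_i$ to $y_i$ sends $g_i$ to $z_i$ and $h_i$ to $x_i$, while a proposal to $t_i$ sends $b_i$ to $x_{i+1}$. For $I=\{0\}$ and $I=\{0,1\}$, the woman $x_0$ rejects $b_2$, who moves to $x_1$. In the second case, this sends $h_1$ to $y_1$, then $a_1$ to $t_1$, and finally $b_1$ to $x_2$.

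Let $\mathcal T$ be the nonempty set of regular profiles with $|I|\in\{1,2\}$. We show that it contains no NE and that no better response leaves it.

\emph{There is no NE in $\mathcal T$.} At type $\{0\}$, the pair $(a_1,z_1)$ has a manipulation leading to type $\{0,1\}$. At type $\{0,1\}$, the pair $(a_0,x_2)$ has one leading to type $\{1\}$, since $b_0\succ_{x_2}b_1$. Shifting indices covers all types in $\mathcal T$.

\emph{No better response leaves $\mathcal T$.} Consider a better response by $a_i$, with an arbitrary new list. His old partner is $t_i$ or $y_i$, so by no regret his new partner is also one of these two. He does not propose to $r$: the other two accomplices never do, so she would keep him.

Suppose that his new partner is $y_i$. Then so was his old partner, and $i\in I$. Moving $t_i$ directly after $y_i$ in his new list leaves the run unchanged and gives a regular profile of the old type. The outcome has therefore not changed, which is impossible for a better response.

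Thus his new partner is $t_i$, and the new profile is regular. By the table, its type is not $\{0,1,2\}$. If its type were $\emptyset$, the old type would be $\{i\}$. But this change hurts $z_i$ and leaves $x_{i+2}$ with $b_{i+1}$, so it helps neither of his beneficiaries. The new profile therefore lies in $\mathcal T$.
\end{proof}

\section{Conclusion and Future Work}

Stable equilibria remain efficiently computable when accomplices and self-manipulating women act in the same market. They can be chosen to be Pareto optimal for the women among stable equilibria, and immune to Pareto deviations by any number of accomplices. Whether better responses can lead to an equilibrium of the accomplice game depends on the alliances: this is always possible when $P=A\times W$, but not for every $P$.

It would be interesting to characterize the sets $P$ that guarantee weak acyclicity for all preferences. Our counterexample gives each accomplice two beneficiaries, and we do not know whether one suffices. Other questions are the complexity of deciding whether an accomplice game has a strong NE, and the extension of Theorem~\ref{thm:main} to many-to-one markets.

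\end{document}
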